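# The Exact Price of Capacity for Individual Customers in Single-Depot Path Covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $k$ identical vehicles leave one depot to serve $n$ unit-demand customers, along paths planned without regard to capacity. Travel times form a symmetric metric, and service times are arbitrary. If each vehicle is then limited to a single trip of at most $Q$ customers, where $kQ\ge n$, how much longer must an individual customer wait? We show that the worst-case answer, over all fleet sizes, is a factor of exactly $2+\sqrt5\approx4.236$. A polynomial-time algorithm turns any $k$ paths into $k$ feasible single trips while multiplying every customer's completion time by at most this factor. No smaller constant is possible, even on tree metrics. Consequently, for every monotone norm of the completion times, an $\alpha$-approximation for the uncapacitated problem gives a $(2+\sqrt5)\alpha$-approximation for the single-trip problem with the same fleet.

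**Keywords:** path cover, capacity constraint, single trips, completion time, stretch, minimum latency

## 1 Introduction

In relief operations, every recipient cares about the time at which its own supplies arrive [2]. Xu and Xu [13] studied how to minimize the latest of these times when vehicles have limited capacity. Their algorithm for single trips first ignores the capacity. It then repairs the result by giving each underloaded vehicle some customers of an overloaded one. This repair controls the latest completion time, but a customer who was to be served almost immediately may be moved to the end of a long path.

We ask whether a plan can always be repaired so that *no* customer is delayed by more than a constant factor, and what the best factor is.

We use the model of [13]. An instance is a tuple $\mathcal I=(G,r,J,w,h,k,Q)$. Here $G$ is the complete undirected graph on a depot $r$ and a set $J$ of $n\ge1$ customers. The travel times $w\ge0$ satisfy the triangle inequality, and customer $v$ has service time $h(v)\ge0$. There are $k$ vehicles of capacity $Q$, and we assume $kQ\ge n$.

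A *path* is a possibly empty sequence $(v_1,\dots,v_q)$ of distinct customers, served in that order starting from $v_0=r$. A *cover* $\mathcal P$ is a collection of paths that partition $J$. The *completion time* of $v_j$ is
$$t_{\mathcal P}(v_j)=\sum_{i=1}^{j}\,[\,w(v_{i-1},v_i)+h(v_i)\,].$$
A *single-trip cover* has at most $k$ paths, each with at most $Q$ customers. A cover $\mathcal R$ has *stretch* at most $c$ with respect to $\mathcal P$ if
$$t_{\mathcal R}(v)\le c\cdot t_{\mathcal P}(v)\qquad\text{for all }v\in J.$$
The *price of capacity* is the infimum of the numbers $c$ such that, in every instance, every cover by $k$ paths admits a single-trip cover of stretch at most $c$.

Throughout, $\mathcal P$ is the given cover and $t=t_{\mathcal P}$. We write $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1$ and $1+2\varphi=2+\sqrt5$.

**Related work.** Campbell, Vandenbussche and Hermann [2] studied the latest arrival time and the sum of arrival times as objectives for relief routing. Constant ratios for capacitated min-max path covers were obtained in [13, 14], and for min-max tree covers with hard capacities in [3]. These guarantees concern the value of one objective, rather than each customer's completion time.

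The closest earlier idea is the repair in Step 4 of Algorithm 3 of [13]. Applied to $\mathcal P$, it gives each vehicle pieces of at most two old paths. Serving the pieces consecutively at most triples the latest completion time (see Theorem 4), but has unbounded stretch. Alternating between them by the doubling strategy for linear search [1] gives stretch 9. We know of no earlier study of the best possible stretch.

For the sum of completion times, Post and Swamy [11] gave a $7.183$-approximation for $k$ uncapacitated vehicles at one depot. Martin and Salavatipour [8] gave constant ratios for capacitated vehicles that may reload. The version with a fixed fleet and single trips is the cumulative capacitated vehicle routing problem [9], for which we know of no published constant ratio.

**Our results.**

1. For every $c<2+\sqrt5$ and all sufficiently large $k$, there are tree instances in which stretch $c$ is impossible. This remains true if the fleet and the capacity are both enlarged by a small fraction depending on $c$. (See Section 2.)
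2. A deterministic polynomial-time algorithm always achieves stretch $2+\sqrt5$, using $k$ paths of at most $\lceil n/k\rceil$ customers each. Hence the price of capacity is exactly $2+\sqrt5$. (See Sections 3 and 4.)
3. For every monotone norm of the completion times, the single-trip problem reduces to the uncapacitated problem with a loss of $2+\sqrt5$. This gives a $30.43$-approximation for cumulative capacitated vehicle routing with unit demands and zero service times. (See Section 5.)
4. The single depot is essential. With multiple depots, even $2k-2$ vehicles cannot guarantee bounded stretch, while $2k-1$ vehicles achieve stretch 1. (See Section 6.)

Our algorithm moves a window $[F/\varphi,F]$ backwards through the old completion times and exchanges the tails of several paths inside it. It draws on some familiar ideas. Exchanging two tails is the 2-opt* move [12], and sweeping until a share becomes exact is the moving-knife principle [4]. Measuring delay by a sum of turning distances is standard in ray search; see Kupavskii and Welzl [7] and Gal [5]. The initial ordering of the paths was suggested by a sign condition in Joyce's wall-crossing formulas [6]. No result of these works is needed in our proofs.

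## 2 Lower Bound

In the following instance, almost every vehicle must visit one crowded location while the remaining customers are waiting on separate rays.

**Theorem 1.** *For every $c<2+\sqrt5$ there is a $\delta>0$ with the following property. For every $k\ge1/\delta$, there is an instance with a tree metric, $h\equiv0$ and $n=kQ$, and a cover $\mathcal P$ by $k$ paths, such that every cover by at most $(1+\delta)k$ paths of at most $(1+\delta)Q$ customers each has stretch greater than $c$.*

*Proof.* Choose a rational $\beta$ with $1<\beta<\varphi$ and $c\le1+2\beta$. Since $\beta(\beta-1)<1$, there is a rational $p_0$ with $\beta<p_0<1/(\beta-1)$. Choose a positive integer $d$ with $p_0/d<1-(\beta-1)p_0$, and put $p_j=(1-j/d)p_0$ for $0\le j\le d$. For $j<d$ we have
$$\beta p_j\le p_j+(\beta-1)p_0<1+p_{j+1}.\tag{1}$$
Let $\delta=2^{-d}/10$, let $k\ge1/\delta$, and set $Q=(k-1)d+1$.

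Take $k$ rays meeting at $r$, and call the distance from $r$ the *depth*. Each of the first $k-1$ rays has one customer at each of the depths $p_0,\dots,p_{d-1}$. The last ray has a *crowd* of $(k-1)Q+1$ customers at depth 1. Thus $n=kQ$. The cover $\mathcal P$ sends one vehicle outwards along each ray, so $t(v)$ is the depth of $v$.

Suppose that a cover $\mathcal R$ with $k'\le(1+\delta)k$ paths, each of at most $(1+\delta)Q$ customers, has stretch at most $1+2\beta$. Divide each of its paths into *visits*, which are maximal groups of consecutive customers on one ray. The depth of a visit is the largest depth of its customers. A vehicle passes through $r$ between visits. Hence, if the visits preceding the one that contains $v$ have total depth $S$, then $t_{\mathcal R}(v)\ge2S+t(v)$. It follows that
$$S\le\beta\,t(v).\tag{2}$$

Call a path a *carrier* if it serves a member of the crowd. The number $K$ of carriers satisfies
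$$K>\frac{k-1}{1+\delta}\ge(1-2\delta)k.\tag{3}$$
For a carrier, let $\sigma$ be the total depth of the visits preceding its first visit to the crowd. By (2), $\sigma\le\beta<p_0$. Let $N_j$ be the number of carriers with $\sigma\ge p_j$. Then $N_0=0$ and $N_d=K$.

Fix $j<d$, and consider the $k-1$ customers of depth $p_j$ on the first $k-1$ rays. They belong to distinct visits. We bound how many of them one path can serve.

- No path serves three. The third would have $S\ge2p_j>\beta p_j$, contradicting (2).
- A carrier with $\sigma<p_j$ serves at most one. It serves none before its first visit to the crowd, so a second would have $S\ge1+p_j$, contradicting (1) and (2).
- A carrier with $p_{j+1}\le\sigma<p_j$ serves none. The first would already have $S\ge\sigma+1\ge1+p_{j+1}$, contradicting (1) and (2).

Therefore
$$k-1\le2(k'-K)+2N_j+(K-N_{j+1}).$$
By (3) and $\delta k\ge1$,
$$N_{j+1}\le2N_j+2k'-K-(k-1)\le2N_j+5\delta k.$$
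Induction gives $K=N_d\le(2^d-1)\,5\delta k<k/2$, which contradicts (3). □

## 3 Path Splicing

This section describes the paths that our algorithm produces and the operation that creates them.

Write $u\prec v$ if $u$ precedes $v$ on the same path of $\mathcal P$. This implies $t(u)\le t(v)$. A *run* is a sequence of customers that is increasing under $\prec$. A *track* is a sequence of distinct customers in which every consecutive pair $u,v$ satisfies
$$u\prec v\qquad\text{or}\qquad t(v)\ge\varphi\,t(u).$$
Runs and tracks may be empty. Every contiguous part of a track is a track. Juxtaposition denotes concatenation.

**Lemma 1.** *Let $R_1,\dots,R_q$ be disjoint nonempty runs, and let $y_p$ be the value of $t$ at the last customer of $R_p$. The path $R_1\cdots R_q$ completes each $v\in R_p$ by time $2(y_1+\dots+y_{p-1})+t(v)$.*

*Proof.* Call the new completion time of $v$ minus $t(v)$ the *delay* of $v$. The triangle inequality and $h\ge0$ give $w(r,v)+h(v)\le t(v)$ for every $v$. So the first customer has delay at most zero.

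For the same reasons, $w(u,v)+h(v)\le t(v)-t(u)$ whenever $u\prec v$. So the delay does not increase within a run.

For arbitrary $u$ and $v$,
$$w(u,v)+h(v)\le w(u,r)+w(r,v)+h(v)\le t(u)+t(v).$$
So leaving a run at $u$ increases the delay by at most $2t(u)$. □

The next lemma explains the choice of $\varphi$.

**Lemma 2.** *Let $F\ge0$. Let $H$ be a run whose customers have $t\le F$, and let $T$ be a track, disjoint from $H$, whose customers have $t\ge F/\varphi$. Then the path $HT$ completes each of its customers $v$ by time $(2+\sqrt5)\,t(v)$.*

*Proof.* By Lemma 1, the customers of $H$ are not delayed, so assume that $T$ is nonempty. Cut $T$ into maximal runs $R_1,\dots,R_q$. Let $x_p$ and $y_p$ be the values of $t$ at the first and last customers of $R_p$. Then $x_p\le y_p$ and $\varphi y_p\le x_{p+1}$.

Put $S_p=F+y_1+\dots+y_{p-1}$. We claim that $S_p\le\varphi x_p$. This holds for $p=1$ by assumption, and inductively
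$$S_{p+1}=S_p+y_p\le(\varphi+1)y_p=\varphi^2y_p\le\varphi x_{p+1}.$$
By Lemma 1, each $v\in R_p$ is completed by time $2S_p+t(v)\le(1+2\varphi)t(v)$. □

**The window.** Give each customer $v$ two events: an *opening* with key $\varphi t(v)$ and a *closing* with key $t(v)$. Events are processed in nonincreasing order of key. Among equal keys, openings precede closings, and events of the same kind on the same path follow the reverse of $\prec$.

A customer is *early* until its opening is processed, then *open* until its closing is processed, and *late* afterwards. Let $F$ be the key of the last processed event, or the largest key if none has been processed. Then
$$t(v)\le F/\varphi\ \text{ if $v$ is early},\qquad F/\varphi\le t(v)\le F\ \text{ if $v$ is open},\qquad t(v)\ge F\ \text{ if $v$ is late}.\tag{4}$$
If $u\prec v$, then $v$ opens before $u$ opens and closes before $u$ closes. Hence, along any run, the early customers always come first, then the open ones, then the late ones.

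Call a track *regular* if it has the form $EOL$, where $E$, $O$ and $L$ consist of early, open and late customers respectively, and $EO$ is a run. By the preceding observation, processing an event preserves regularity.

**Levels.** We maintain a list $X_1,\dots,X_m$ of disjoint regular tracks $X_i=E_iO_iL_i$, containing $mQ$ customers in total. Define the integers
$$z_i=\sum_{j\le i}(|X_j|-Q),\qquad \mathrm{lo}_i=|E_i|-z_i,\qquad \mathrm{hi}_i=|E_i|+|O_i|-z_i.$$
In particular, $z_0=z_m=0$. The following procedure cuts several consecutive tracks at a common level $\theta$.

**Algorithm 1** (Splicing Procedure).

Input: indices $a<b$ and an integer $\theta$ such that
$$\mathrm{hi}_a=\theta=\mathrm{lo}_b\qquad\text{and}\qquad \mathrm{lo}_i\le\theta\le\mathrm{hi}_i\ \text{ for }a\le i\le b.\tag{5}$$
Output: $b-a$ finished paths, and a list with $b-a$ fewer tracks.

1. For $a\le i\le b$, write $X_i=H_iT_i$, where $|H_i|=\theta+z_i$.
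2. For $a\le i<b$, output the finished path $H_iT_{i+1}$.
3. Replace $X_a,\dots,X_b$ in the list by the single sequence $Y=H_bT_a$.

**Lemma 3.** *Algorithm 1 is well defined, and the finished paths together with $Y$ partition the customers of $X_a,\dots,X_b$. Moreover:*

1. *Each finished path has exactly $Q$ customers, and completes each of its customers $v$ by time $(2+\sqrt5)\,t(v)$.*
2. *$Y$ is a regular track. In the new list it has $z=z_b$ and $\mathrm{lo}=\mathrm{hi}=\theta$. Every other track keeps its values of $z$, $\mathrm{lo}$ and $\mathrm{hi}$.*

*Proof.* By (5), $|E_i|\le\theta+z_i\le|E_i|+|O_i|$. Thus the cut in Step 1 exists, $H_i$ is a run without late customers, and $T_i$ is a track without early customers. Each $H_i$ and each $T_i$ is used exactly once.

Since $|X_i|=Q+z_i-z_{i-1}$, we have $|T_i|=Q-\theta-z_{i-1}$. Hence $|H_i|+|T_{i+1}|=Q$. The time bound follows from (4) and Lemma 2.

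The equalities in (5) give $H_b=E_b$ and $T_a=L_a$, so $Y=E_bL_a$. By (4), $t(v)\ge\varphi t(u)$ for all $u\in E_b$ and $v\in L_a$. So $Y$ is a regular track without open customers. Finally, $|Y|-Q=z_b-z_{a-1}$. Thus $Y$ has partial sum $z_b$, the other partial sums are unchanged, and $Y$ has $\mathrm{lo}=\mathrm{hi}=|E_b|-z_b=\theta$. □

## 4 Balancing Algorithm for Single Trips

It remains to ensure that enough splices become available. Divide the list into *blocks* by cutting it after every track $X_i$ with $z_i\le0$. Thus the last track of a block has $z\le0$, and its other tracks have $z>0$. We identify a block with its set of indices, and maintain two families of inequalities:
$$\mathrm{hi}_a\ge\mathrm{lo}_b\qquad\text{whenever $a<b$ lie in the same block},\tag{A}$$
$$\min_{a\in B}\mathrm{hi}_a\le\max_{b\in B'}\mathrm{lo}_b\qquad\text{whenever block $B'$ immediately follows block $B$}.\tag{B}$$
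The algorithm splices whenever one of them holds with equality.

**Algorithm 2** (Balancing).

Input: an instance $\mathcal I$ and a cover $\mathcal P$ by $k$ paths.

Output: a single-trip cover $\mathcal R$.

1. Replace $Q$ by $\lceil n/k\rceil$. Insert $kQ-n$ dummy customers, located at $r$ and with zero service time, at the beginning of one path.
2. For $i=k,k-1,\dots,1$, let $z$ be the sum of $|P|-Q$ over the paths $P$ not yet chosen. If $z>0$, choose as $X_i$ one of these paths with more than $Q$ customers. Otherwise, choose one with at most $Q$ customers.
3. While some inequality of (A) or (B) is an equality, do the following.

   (a) If it belongs to (A), let $a,b$ be its indices. If it belongs to (B), let $a$ attain the minimum and $b$ attain the maximum.

   (b) Apply Algorithm 1 to $a$, $b$ and $\theta=\mathrm{hi}_a=\mathrm{lo}_b$.
4. If an unprocessed event remains, process the next one and return to Step 3.
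5. Return the finished paths and the remaining track, with the dummies deleted.

Both choices in Step 2 are possible by averaging. We first show that every splice is valid, and then that only one track remains in Step 5.

**Lemma 4.** *The inequalities (A) and (B) hold from the end of Step 2 onwards, and every call to Algorithm 1 satisfies (5).*

*Proof.* **Initialization.** After Step 2 all customers are early, and each $X_i$ is a run and hence a regular track. We have $\mathrm{lo}_i=\mathrm{hi}_i=|X_i|-z_i=Q-z_{i-1}$, so
$$\mathrm{lo}_i-\mathrm{lo}_{i+1}=|X_i|-Q.$$
The number $z$ used to choose $X_i$ equals $z_i$. Hence this difference is positive exactly when $z_i>0$. The values $\mathrm{lo}_i=\mathrm{hi}_i$ therefore decrease within a block, which gives (A). They do not decrease from the last track of a block to the first track of the next, which gives (B).

**Events.** An event is processed only when all the inequalities are strict. It does not change the partial sums or the blocks. It lowers one $\mathrm{lo}_i$ or one $\mathrm{hi}_i$ by one, or has no effect if its customer is already on a finished path. All values are integers, so (A) and (B) still hold.

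**Validity of a splice.** Let $B$ and $B'$ be the blocks containing $a$ and $b$. They coincide if the equality belongs to (A). In both cases,
$$\mathrm{hi}_i\ge\theta\ \text{ for } i\in B\cup B',\ i\le b,\qquad\quad \mathrm{lo}_i\le\theta\ \text{ for } i\in B\cup B',\ i\ge a.\tag{6}$$
For $i\in B'$, the first claim follows from (A) applied to $i$ and $b$, or from $\mathrm{hi}_b\ge\mathrm{lo}_b$ if $i=b$. For $i\in B\ne B'$, it holds because $a$ attains the minimum. For $i\in B$, the second claim follows from (A) applied to $a$ and $i$, or from $\mathrm{lo}_a\le\mathrm{hi}_a$ if $i=a$. For $i\in B'\ne B$, it holds because $b$ attains the maximum. Restricting (6) to $a\le i\le b$ gives (5).

**Effect of a splice.** By Lemma 3, the new track $Y$ has partial sum $z_b$. The tracks of $B$ before $X_a$ have positive partial sums. Consequently, these tracks, the track $Y$, and the tracks of $B'$ after $X_b$ form one block $B''$. All other blocks are unchanged.

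By (6), every track of $B''$ before $Y$ has $\mathrm{hi}\ge\theta$, and every track after $Y$ has $\mathrm{lo}\le\theta$. Since $Y$ has $\mathrm{lo}=\mathrm{hi}=\theta$, (A) holds for pairs that contain $Y$ or lie on opposite sides of it. Pairs on the same side of $Y$ satisfied (A) before the splice.

Every removed track had $\mathrm{lo}\le\theta\le\mathrm{hi}$, and $B''$ contains $Y$ and all surviving tracks of $B\cup B'$. Hence
$$\max_{B''}\mathrm{lo}\ge\max_{B}\mathrm{lo}\qquad\text{and}\qquad\min_{B''}\mathrm{hi}\le\min_{B'}\mathrm{hi}.$$
The first inequality preserves (B) between $B''$ and the preceding block, if there is one. The second does the same for the following block. □

**Lemma 5.** *When Algorithm 2 reaches Step 5, the list consists of one track, which has exactly $Q$ customers.*

*Proof.* At this point every customer is late, so $\mathrm{lo}_i=\mathrm{hi}_i=-z_i$ for all $i$. By Lemma 4 and Step 3, all inequalities of (A) and (B) hold strictly.

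Suppose that some block has at least two tracks, and let $X_{i-1},X_i$ be its last two. Then $z_{i-1}>0\ge z_i$, so $\mathrm{hi}_{i-1}<\mathrm{lo}_i$, contradicting (A). Thus every block is a single track, and $z_i\le0$ for all $i$.

If $m\ge2$, the strict inequality (B) for the last two blocks reads $-z_{m-1}<-z_m=0$. This contradicts $z_{m-1}\le0$. Hence $m=1$, and $z_1=0$ gives $|X_1|=Q$. □

We can now prove the main theorem.

**Theorem 2.** *Given a single-depot instance and any cover $\mathcal P$ by $k$ paths, Algorithm 2 returns, in polynomial time, a cover $\mathcal R$ by $k$ paths of at most $\lceil n/k\rceil\le Q$ customers each, such that*
$$t_{\mathcal R}(v)\le(2+\sqrt5)\,t_{\mathcal P}(v)\qquad\text{for every }v\in J.$$
*Consequently, the price of capacity is exactly $2+\sqrt5$.*

*Proof.* Inserting the dummies changes no completion time, and deleting them increases none. Each splice shortens the list by the number of paths it finishes. By Lemma 5, there are therefore $k-1$ finished paths and one remaining track. By Lemmas 3 and 4, they partition the customers, and the finished paths have the required size and stretch. The remaining track has the required size by Lemma 5, and the required stretch by Lemma 2 with $H$ empty and $F=0$.

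There are fewer than $2(n+k)$ events and at most $k-1$ splices, each handled in polynomial time. For rational input the keys can be compared exactly, because for $x,y\ge0$ the inequality $x\ge\varphi y$ is equivalent to $x^2\ge xy+y^2$.

Theorem 1 supplies the matching lower bound. □

## 5 Approximation Algorithms for General Objectives

Algorithm 2 does not depend on an objective function, so its guarantee applies to many objectives at once. Call $f:\mathbb R_{\ge0}^J\to\mathbb R_{\ge0}$ *admissible* if it is nondecreasing and $f(cx)\le cf(x)$ for all $c\ge1$. Every monotone norm is admissible, and so is the $j$-th smallest coordinate for each $j$.

Consider minimizing $f$ of the completion times with $k$ vehicles. Let $opt_{\rm U}$, $opt_{\rm MT}$ and $opt_{\rm ST}$ be the optima without capacities, with multiple trips, and with single trips. As in [13], a multiple-trip vehicle may return to $r$ to reload, and serves at most $Q$ customers per trip.

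**Theorem 3.** *For every single-depot instance and every admissible $f$,*
$$opt_{\rm U}\le opt_{\rm MT}\le opt_{\rm ST}\le(2+\sqrt5)\,opt_{\rm U}.$$
*No smaller constant is valid for all monotone norms. An $\alpha$-approximation algorithm for the uncapacitated or the multiple-trip problem yields a $(2+\sqrt5)\alpha$-approximation algorithm for the single-trip problem.*

*Proof.* Skipping the returns to $r$ delays nobody, which gives the first inequality. The second is immediate, and the third follows from Theorem 2.

For tightness, take the instance of Theorem 1 and $f(x)=\max_v x_v/t(v)$. Then $opt_{\rm U}\le1$ and $opt_{\rm ST}>c$.

An $\alpha$-approximate solution to either relaxed problem has value at most $\alpha\cdot opt_{\rm ST}$. Skip its returns to $r$, if any, and apply Algorithm 2. □

Post and Swamy [11] give a polynomial-time $7.183$-approximation for covering the vertices of a symmetric metric by $k$ paths from a common root so as to minimize the sum of arrival times. Since $7.183\,(2+\sqrt5)<30.43$, we obtain the following.

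**Corollary 1.** *For one depot, unit demands and $h\equiv0$, minimizing the sum of completion times over single-trip covers admits a $30.43$-approximation that exceeds neither the fleet size nor the capacity.*

For comparison, the min-max objective alone has a smaller price. The upper bound below is simply the repair step of [13] applied to an optimal cover.

**Theorem 4.** *For $f(x)=\max_vx_v$, the largest value of $opt_{\rm ST}/opt_{\rm U}$ over single-depot instances with $opt_{\rm U}>0$ is 3.*

*Proof.* Start with the $k$ paths of an optimal uncapacitated cover, viewed as runs. The remaining runs will always have average size at most $Q$. Hence, while some run has more than $Q$ customers, another has fewer than $Q$. Fill the smaller run to size $Q$ by moving a suffix of the larger run to its end, and set the resulting path aside. When this process stops, output the remaining runs as well. Every path consists of at most two runs, so Lemma 1 bounds its completion times by $3\,opt_{\rm U}$.

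For the lower bound, let $k=Q=2$ and $h\equiv0$. On a line with the depot at 0, put one customer at $-1$ and three at $1$. Then $opt_{\rm U}=1$. In any single-trip cover one vehicle visits both points, which takes time at least 3. □

## 6 Extensions for Multiple Depots

Suppose now that every path may start at any depot of a given set, as in [13]. Completion times and stretch are defined as before, and we still assume $kQ\ge n$.

If the vehicles that $\mathcal P$ places at each depot have enough total capacity for the customers on their paths, Theorem 2 applies to each depot separately. Without this condition, the fleet may have to be almost doubled.

**Theorem 5.** *Let $k\ge2$. With multiple depots, every cover by $k$ paths admits a cover of stretch at most 1 by at most $2k-1$ paths of at most $Q$ customers each. With $2k-2$ such paths, no finite stretch can be guaranteed.*

*Proof.* Cut a path with $n_i$ customers into $\lceil n_i/Q\rceil$ runs of size at most $Q$, and serve each run from the original depot of that path. By Lemma 1 nobody is delayed. The number of runs is less than $n/Q+k\le2k$.

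For the lower bound, take a tree metric with $k$ depots at pairwise distance $M$, and attach one site to each depot by an edge of length 1. Let $Q=k$ and $h\equiv0$. Put one customer at each of the first $k-1$ sites, and $(k-1)Q+1$ customers at the last. Then $n=kQ$, and $k$ uncapacitated paths complete every customer at time 1.

If no path visits two sites, the last site needs $k$ paths and the others need $k-1$. So with at most $2k-2$ paths, some path visits two sites, and the stretch is at least $M$. The number $M$ is arbitrary. □

## 7 Concluding Remarks

With one depot, identical vehicles and unit demands, any plan can be made to respect a feasible single-trip capacity while multiplying each completion time by at most $2+\sqrt5$, and no smaller constant works for all fleet sizes.

Two related constants remain undetermined. Our lower bound needs a large fleet, so the exact price for a fixed $k$ is open. Also, the cover $\mathcal P$ in that bound is not a feasible multiple-trip solution. Forbidding reloading therefore costs each customer a factor of at most $2+\sqrt5$, but the best factor for that comparison may be smaller.

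## References

[1] A. Beck and D. J. Newman. Yet more on the linear search problem. *Israel Journal of Mathematics*, 8(4):419–429, 1970.

[2] A. M. Campbell, D. Vandenbussche, and W. Hermann. Routing for relief efforts. *Transportation Science*, 42(2):127–145, 2008.

[3] S. Das, L. Jain, and N. Kumar. A constant factor approximation for capacitated min-max tree cover. In *APPROX/RANDOM*, LIPIcs 176, article 55, 2020.

[4] L. E. Dubins and E. H. Spanier. How to cut a cake fairly. *American Mathematical Monthly*, 68(1):1–17, 1961.

[5] S. Gal. *Search Games*. Academic Press, 1980.

[6] D. Joyce. Configurations in abelian categories. IV. Invariants and changing stability conditions. *Advances in Mathematics*, 217(1):125–204, 2008.

[7] A. Kupavskii and E. Welzl. Lower bounds for searching robots, some faulty. arXiv:1707.05077, 2018.

[8] C. S. Martin and M. R. Salavatipour. Approximation algorithms for capacitated $k$-travelling repairmen problems. In *ISAAC*, LIPIcs 64, article 56, 2016.

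[9] S. U. Ngueveu, C. Prins, and R. Wolfler Calvo. An effective memetic algorithm for the cumulative capacitated vehicle routing problem. *Computers & Operations Research*, 37(11):1877–1885, 2010.

[11] I. Post and C. Swamy. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. In *SODA*, pages 512–531, 2015.

[12] J.-Y. Potvin and J.-M. Rousseau. An exchange heuristic for routeing problems with time windows. *Journal of the Operational Research Society*, 46(12):1433–1446, 1995.

[13] Z. Xu and L. Xu. Approximation algorithms for min-max capacitated path covers. In *Computing: The Australasian Theory Symposium*, CRPIT 109, 2010.

[14] Z. Xu, L. Xu, and C.-L. Li. Approximation results for min-max path cover problems in vehicle routing. *Naval Research Logistics*, 57(8):728–748, 2010.
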